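\documentclass[a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\def\support{{\rm supp}}
\def\vspan{{\rm span}}
\def\closedBall{\overline{B}}
\def\hsphere{{\mathcal{S}}}
\def\Hil{{\mathcal{H}}}
\def\Real{{\mathbb{R}}}
\def\ud{{\mathrm{d}}}
\newcommand\norm[1]{\lVert #1 \rVert}
\newcommand\inner[1]{\langle #1 \rangle}

\begin{document}

\title{A short proof of the existence of centres of mass on Hilbert spheres}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distribution on an infinite-dimensional sphere may have no centre of mass.
Tavakoli showed that it has one, for every continuous loss and for the
$L^\infty$ criterion, whenever some direction is orthogonal to its support. The
original proof constructs and solves an equivalent optimisation problem on a
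ball. We give a proof of a few lines that needs no auxiliary problem: a weak
limit of a minimising sequence is moved along a straight line until it meets the
sphere. With one equality replaced by an inequality, the same proof gives $L^p$
centres of mass for every distribution on a closed hemisphere. For Fr\'echet
means, no larger spherical cap has this property.
\end{abstract}

\section{Introduction}

\subsection{Centres of mass}

Summarising a distribution by one central point is among the first tasks of a
statistical analysis. For directions, shapes and probability densities, which
are often represented on spheres \citep{srivastava2016}, the ordinary average
falls outside the sample space. A centre is then defined as a point that makes
the distances to the data small.

\begin{definition}
Let $\nu$ be a Borel probability measure on a separable metric space $(M,d)$ of
finite diameter $D$, and let $\phi:[0,D]\to\Real$ be continuous. For $s\in M$,
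put
\[
  F_\phi(s)=\int_M \phi\{d(s,x)\}\,\ud\nu(x), \qquad
  F_\infty(s)=\sup_{x\in\support(\nu)} d(s,x).
\]
A minimiser of $F_\phi$ is a $\phi$-centre of mass of $\nu$, and a minimiser of
$F_\infty$ is an $L^\infty$ centre of mass. When $\phi(t)=t^p$ with $p>0$, we
write $F_p$ and speak of an $L^p$ centre of mass.
\end{definition}

Both functionals are bounded. The support is closed, and has full measure by
separability. The case $p=2$ is the mean of \citet{frechet1948}, the case $p=1$
is a median, and the Huber loss gives the means studied by \citet{lee2025}.

\subsection{Finite-dimensional spheres}

On a finite-dimensional sphere, the delicate question is uniqueness
\citep{karcher1977,kendall1990,afsari2011}. For existence, one takes a
minimising sequence $s_n$ and extracts a subsequence converging to some $s^*$.
The convergence is used only through its consequence
\begin{equation}\label{eq:distances}
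  d(s^*,x)=\lim_{n\to\infty} d(s_n,x), \qquad x\in\support(\nu).
\end{equation}
Any point $s^*$ satisfying \eqref{eq:distances} would serve equally well,
whether or not the $s_n$ approach it.

\subsection{Infinite-dimensional spheres}

From now on, $\Hil$ is a real, separable, infinite-dimensional Hilbert space,
and $M$ is its unit sphere $\hsphere$ with the distance
$d(s,x)=\arccos\inner{s,x}$. We write
$\closedBall(o,r)=\{x\in\hsphere \mid d(o,x)\le r\}$ for a spherical cap.

For distributions supported in a cap of radius $r<\pi/2$, existence and
uniqueness of $L^p$ centres of mass with $p\ge2$ follow from the work of
\citet{yokota2016,yokota2017} on CAT$(1)$ spaces. \citet{boukhateb2026} and
\citet{schotz2026} develop a quantitative theory of Fr\'echet means under the
same radius condition. \citet{dai2022} obtains a unique Fr\'echet mean when the
support has diameter at most $\pi/2$, using weak compactness of the unit ball
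for existence. \citet{tavakoli2026} shows that centres of mass can fail to exist
on $\hsphere$, and proves that they do exist if a non-zero vector is orthogonal
to the support.

The purpose of this note is to simplify the proof of this last theorem. The
original proof, the only one we know of, transfers the optimisation problem to
the unit ball of a subspace, solves it there, and transfers the solution back.
We instead exhibit a point satisfying \eqref{eq:distances}, after which the
finite-dimensional argument applies unchanged. Two ideas are retained from
\citet{tavakoli2026}: taking a weak limit, and using an orthogonal direction to
restore unit norm. The proofs are in the appendix, and rely on no result from
the papers cited above.

\section{Main results}

We begin with the existence theorem, in its full form.

\begin{theorem}[{\citealp[Theorem~1]{tavakoli2026}}]\label{thm:existence}
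Let $U$ be the closed linear span of the support of a probability measure $\nu$
on $\hsphere$, and suppose that $U^\perp\neq\{0\}$. Let $F$ be either
$F_\infty$, or $F_\phi$ for a continuous $\phi:[0,\pi]\to\Real$. Then $F$
attains its infimum on $\hsphere$, and if the minimiser is unique, it lies in
$U$. In particular, $\nu$ has an $L^p$ centre of mass for each $0<p\le\infty$.
\end{theorem}

The idea of the proof is as follows. A weak limit $w$ of a minimising sequence
has the right inner products with the data, but may be too short. Moving $w$
along a line orthogonal to the data changes none of these inner products, and
the line must meet the sphere. Each point where it does so is a centre of mass.
If the centre is unique, the line has to be tangent to the sphere, and this
forces the centre to lie in $U$.

When the loss is non-decreasing, it is enough that the move decreases none of
the inner products. The same proof therefore gives the following result, in
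which the support may span all of $\Hil$.

\begin{theorem}\label{thm:hemisphere}
Suppose that $\support(\nu)\subseteq\closedBall(e,\pi/2)$ for some
$e\in\hsphere$. Then $F_\infty$ attains its infimum on $\hsphere$, and so does
$F_\phi$ for every continuous non-decreasing $\phi:[0,\pi]\to\Real$.
\end{theorem}

On $\hsphere$, Theorem~\ref{thm:hemisphere} contains the existence statements of
\citet{yokota2016,yokota2017} and \citet{dai2022} recalled above; for the
latter, take $e$ in the support. It does not recover their uniqueness
statements. Our last result, which adapts the counter-example of
\citet[Proposition~1]{tavakoli2026}, marks the limits of both theorems.

\begin{proposition}\label{prop:sharp}
{\rm(i)} If $U=\Hil$, then $\nu$ has no $\phi$-centre of mass for $\phi=\cos^2$.

{\rm(ii)} For each $r\in(\pi/2,\pi)$, some distribution supported in a cap of
radius $r$ has no $L^p$ centre of mass for any $p\in[2,\infty)$.
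\end{proposition}

Thus $U^\perp\neq\{0\}$ is necessary as well as sufficient for $\nu$ to have a
$\phi$-centre of mass for all continuous $\phi$. In
Theorem~\ref{thm:hemisphere}, monotonicity cannot be dropped and the radius
cannot be increased.

\section{Statistical Implications}

A probability density $f$ on $[0,1]$ is commonly represented by the unit vector
$f^{1/2}\in L^2([0,1],\Real)$. All such vectors lie in the hemisphere centred at
the constant function $1$. By Theorem~\ref{thm:hemisphere}, every random
square-root density has a median, Huber means, and $L^p$ centres of mass of all
orders in $\hsphere$, with no assumption on its distribution. The case $p=2$ is
due to \citet{dai2022}.

Moving along a line also explains the dimension reduction for samples in
\citet[Theorem~2]{tavakoli2026}. Given $x_1,\ldots,x_n\in\hsphere$, let $e$ be a
unit vector orthogonal to them. A sample centre of mass exists by
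Theorem~\ref{thm:existence}. Project it onto $\vspan(x_1,\ldots,x_n)$ and move
along $e$ until the sphere is reached. The inner products with the $x_i$ are
unchanged, so the result is a centre of mass in $\vspan(e,x_1,\ldots,x_n)$.

\section{Discussion}

The proof in \citet{tavakoli2026} extends the distance and the functional to the
unit ball of $\Hil$, shows that the functional factors through the orthogonal
projection onto $U$, shows that this projection maps $\hsphere$ onto the unit
ball of $U$, and deduces that the infima over these two sets agree. It then
minimises over the ball of $U$ and lifts the minimiser. This scheme is run a
second time for $F_\infty$, using weak lower semicontinuity.

The proof given here omits the reduction altogether. It involves no extension,
no projection and no comparison of two infima. The functionals are evaluated
only on $\hsphere$, and one construction serves both. The saving is in the
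structure of the argument: weak sequential compactness and bounded convergence
are used in both proofs. Theorem~\ref{thm:hemisphere} illustrates the gain,
since it covers cases with $U=\Hil$, where the projection no longer maps the
sphere onto the ball.

Extracting a weak limit from a minimising sequence is the direct method of the
calculus of variations, which \citet{jaffe2026} develops for Fr\'echet means in
metric spaces. The description of pointwise limits of distance functions by weak
limits is familiar from the study of metric compactifications
\citep[see][for Hilbert spaces]{gutierrez2018}.

\appendix

\section*{Appendix: Proofs of the main results}

We use weak sequential compactness in the following textbook form.
\begin{itemize}
\item[(W)] Every sequence in $\hsphere$ has a subsequence $s_n$ such that, for
some $w\in\Hil$ with $\norm{w}\le1$, we have $\inner{s_n,x}\to\inner{w,x}$ for
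all $x\in\Hil$.
\end{itemize}
For completeness, its standard proof is recalled at the end.

\begin{proof}[Proof of Theorem~\ref{thm:existence}]
Choose $s_n\in\hsphere$ with $F(s_n)\to m=\inf_{\hsphere}F$, and pass to a
subsequence with a weak limit $w$ as in (W). Let $e$ be any unit vector in
$U^\perp$. Since $\norm{w}\le1$, there is a $t\ge0$ for which $s^*=w+te$ has
norm one. For $x\in\support(\nu)$,
\begin{equation}\label{eq:slide}
  \inner{s^*,x}=\inner{w,x}+t\inner{e,x}=\lim_{n\to\infty}\inner{s_n,x},
\end{equation}
so $d(s_n,x)\to d(s^*,x)$. If $F=F_\phi$, bounded convergence gives $F(s^*)=m$.
If $F=F_\infty$, letting $n\to\infty$ in $d(s_n,x)\le F(s_n)$ gives
$d(s^*,x)\le m$ for all $x\in\support(\nu)$. In both cases $s^*$ is a minimiser.

The unit vector $s^*-2\inner{s^*,e}e$ has the same inner products with the
support as $s^*$, so it is a minimiser too. A unique minimiser is therefore
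orthogonal to every choice of $e$, and lies in $U^{\perp\perp}=U$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hemisphere}]
Construct $s_n$, $w$ and $s^*=w+te$ as above, with $e$ the centre of the
hemisphere. Now $t\inner{e,x}\ge0$ on the support, so the last equality in
\eqref{eq:slide} becomes `$\ge$', and $d(s^*,x)\le\lim_n d(s_n,x)$. For
$F_\infty$ the conclusion follows as before. For $F_\phi$, monotonicity and
continuity of $\phi$, followed by bounded convergence, give
\[
  F_\phi(s^*)\le\int_\hsphere\lim_{n\to\infty}\phi\{d(s_n,x)\}\,\ud\nu(x)=m.
  \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Let $e,u_1,u_2,\ldots$ be an orthonormal basis of $\Hil$. Since
$\inner{u_n,x}\to0$ for every $x$, bounded convergence gives
$F_\phi(u_n)\to\phi(\pi/2)$ for any $\nu$ and any continuous $\phi$. In each
part it therefore suffices to show that $F_\phi(s)>\phi(\pi/2)$ for all
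$s\in\hsphere$.

(i) Here $\phi(\pi/2)=0$ and $F_\phi(s)=\int\inner{s,x}^2\,\ud\nu(x)$. If this
integral were zero, its continuous integrand would vanish on the support, giving
$s\in U^\perp=\{0\}$.

(ii) Put $c=-\cos r\in(0,1)$ and $y_n^\pm=-ce\pm(\sin r)u_n$, and let $X$ have
distribution
\[
  \nu=\frac{1}{1+c}\Bigl\{c\,\delta_e+\sum_{n=1}^\infty
      2^{-n-1}\bigl(\delta_{y_n^+}+\delta_{y_n^-}\bigr)\Bigr\}.
\]
This measure is supported in $\closedBall(e,r)$, has mean zero in $\Hil$, and
its atoms span a dense subspace. Hence, for each $s\in\hsphere$, the variable
$\inner{s,X}$ has mean zero and is not almost surely zero. The function
$g(z)=(\arccos z)^p$ is continuous on $[-1,1]$, with
\[
  g'(\cos\theta)=-p\,\theta^{p-2}\,\frac{\theta}{\sin\theta},
  \qquad 0<\theta<\pi.
\]
For $p\ge2$ the right-hand side is strictly decreasing in $\theta$, so $g'$ is
strictly increasing and $g$ is strictly convex. Jensen's inequality gives
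$F_p(s)=E\{g(\inner{s,X})\}>g(0)=(\pi/2)^p$.
\end{proof}

\begin{proof}[Proof of {\rm(W)}]
Let $v_1,v_2,\ldots$ be an orthonormal basis of $\Hil$. A diagonal extraction
gives a subsequence along which each coordinate $\inner{s_n,v_k}$ has a limit
$a_k$. By Bessel's inequality, every partial sum of $\sum_k a_k^2$ is at most
$1$, so $w=\sum_k a_kv_k$ exists and $\norm{w}\le1$. Then $\inner{s_n-w,x}\to0$
for $x$ in the linear span of the $v_k$. This extends to all $x\in\Hil$, because
the span is dense and $\norm{s_n-w}\le2$.
\end{proof}

\end{document}
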